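# Differentially private weak Schur sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** For quantum data, the role of the anonymized histogram is played by the integer partition returned by weak Schur sampling. This partition is a sufficient statistic for every property of the spectrum of a state. We show that it can be released with pure differential privacy at a cost independent of the dimension. From $O(n/(\alpha\epsilon))$ copies, our $\epsilon$-private measurement outputs a partition within total variation $\alpha$ of a non-private weak Schur sample on $n$ copies, and this number of copies is optimal. Thus one private release solves every spectral task with a factor $O(1/\epsilon)$ more copies than the best non-private algorithm. A second measurement uses only $O(n)$ copies for every $\epsilon$. Its $\ell_1$ error is $\tilde O(\epsilon^{-3})$, whereas the optimal mechanisms for anonymized histograms give error growing as $\sqrt n$. Both guarantees hold for arbitrary entangled inputs, and the classical post-processing takes polynomial time.

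## 1 Introduction

A partition $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ of $n$ is a sequence of non-negative integers with sum $|\lambda|=n$. Sorting the counts of a classical dataset gives a partition, its *anonymized histogram*. It retains exactly the information that does not depend on the order of the records or the names of the labels.

For quantum data, a change of basis takes the place of renaming the labels. Under the commuting actions of the unitaries $U^{\otimes n}$ and the permutations of the $n$ registers, Schur–Weyl duality gives a decomposition into irreducible summands,
$$
(\mathbb C^d)^{\otimes n}=\bigoplus_{|\lambda|=n,\ \lambda_{d+1}=0}V_\lambda\otimes S_\lambda .
$$
*Weak Schur sampling* (WSS) is the projective measurement that returns the index $\lambda$. We write $\mathrm{SW}_n(\rho)$ for its law on $\rho^{\otimes n}$. For example, when $n=2$ it is the swap test, which returns $(1,1)$ with probability $(1-\operatorname{tr}\rho^2)/2$ and $(2)$ otherwise.

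A *spectral task* is an inference problem about $\rho$ whose promise and correct answers depend only on the eigenvalues of $\rho$. For such a task, WSS followed by classical post-processing is as good as any measurement [6, 8]. We recall where these tasks arise and why a private version of WSS is useful.

**Spectrum estimation and testing**: The normalized partition $\lambda/n$ is the standard estimator of the eigenvalues of $\rho$ [5, 7]. Optimal tests for maximal mixedness and for rank are also functions of $\lambda$ [6].

**Entropy and entanglement**: The von Neumann and Rényi entropies are spectral [9, 10]. Every local-unitary invariant of a bipartite pure state is a function of the spectrum of one half.

**One release for all properties**: Suresh [1] proposed releasing one private anonymized histogram and estimating every symmetric property of a distribution from it. The release has $\ell_1$ error of order $\sqrt n$, so it serves the estimators that tolerate this much error. We ask for a quantum release that serves every estimator, test and confidence set, however sensitive.

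## 2 Differential privacy

### 2.1 Definitions

Each of $N$ users contributes a register $\mathbb C^d$.

**Definition 1.** Two $N$-register states $\sigma,\sigma'$ are *neighbors* if $\operatorname{tr}_i\sigma=\operatorname{tr}_i\sigma'$ for some register $i$. A measurement $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if, for all neighbors and all events $A$,
$$
\Pr(\mathcal M(\sigma)\in A)\le e^\epsilon\Pr(\mathcal M(\sigma')\in A)+\delta .
$$
It is $\epsilon$-DP, or *pure* DP, if $\delta=0$.

This neighbor relation is the one in [13]. It includes every pair related by a channel on one register, so our measurements are private on all states in the sense of Aaronson and Rothblum [11]. See [12, 14] for other notions of quantum privacy.

### 2.2 Distance measure

We identify $\lambda$ with its Young diagram, the set of cells $(r,c)$ with $1\le c\le\lambda_r$. The distance $\ell_1(\lambda,\mu)=\sum_r|\lambda_r-\mu_r|$ counts the cells in the symmetric difference. It is the distance used for anonymized histograms, where replacing one record moves at most one cell. The same distance governs quantum privacy exactly.

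**Lemma 1** (Appendix A). *Let $M$ be a randomized map on partitions of $N$ with at most $d$ rows. WSS followed by $M$ is $\epsilon$-DP if and only if*
$$
\Pr(M(\lambda)\in A)\le e^\epsilon\Pr(M(\lambda')\in A)\quad\text{for all }A\text{ whenever }\ell_1(\lambda,\lambda')=2 .
$$
*Every $\epsilon$-DP measurement for a spectral task can be replaced by an $\epsilon$-DP measurement of this form without lowering its worst-case success probability.*

For an $N$-register state $\sigma$, let $W_n(\sigma)$ be the law of WSS on $n$ uniformly chosen registers. Thus $W_n(\rho^{\otimes N})=\mathrm{SW}_n(\rho)$. We measure utility against $W_n(\sigma)$, either in total variation (TV) or in $\ell_1$ under a coupling.

## 3 Previous and new results

### 3.1 Releasing the partition

**Previous results**: Following Blocki, Datta and Bonneau [3], Suresh [1] released a partition of $n$ with $\ell_1$ error $O(\sqrt{(n/\epsilon)\log(2/\epsilon)})$ for $\epsilon\le1$. Manurangsi [2] proved this optimal. Error $\tilde O_\epsilon(\sqrt n)$ is also achievable in weaker trust models [4]. By Lemma 1, the central mechanisms can be applied to the outcome of WSS with the same order of error.

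A single yes-or-no question can be privatized with $O(n/\epsilon)$ copies by subsample-and-aggregate [15], but each further question consumes more privacy budget. Private sampling was introduced by Raskhodnikova, Sivakumar, Smith and Swanberg [16] and extended to many samples in [17]. On $d$ labels, even one labeled sample costs $\Theta(d/(\alpha\epsilon))$ records. We know of no earlier private sampler for $\mathrm{SW}_n(\rho)$.

**New results**: Throughout, $C$ and $c$ denote positive absolute constants, and $\epsilon,\alpha\in(0,1]$.

**Theorem 1.** *For all $n,d$ and $N\ge Cn/(\alpha\epsilon)$, the measurement PrivSchur on $N$ registers is $\epsilon$-DP. For every input state $\sigma$, the law of its output is within total variation $\alpha$ of $W_n(\sigma)$.*

The number of copies is optimal in all three parameters, already for qubits.

**Theorem 2** (Appendix E). *Let $n,d\ge2$, $\alpha\le1/40$ and $\delta\le\alpha\epsilon$. Suppose that, for every $\rho$, the output of an $(\epsilon,\delta)$-DP measurement on $\rho^{\otimes N}$ is within total variation $\alpha$ of $\mathrm{SW}_n(\rho)$. Then $N\ge n/(60\alpha\epsilon)$.*

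If a bounded number of cells may be misplaced, the number of copies need not depend on $\epsilon$ at all.

**Theorem 3.** *For all $n,d$ and $N\ge Cn$, the measurement PrivSchur-Additive on $N$ registers is $\epsilon$-DP. For every $\sigma$, its output $\hat\mu$ can be coupled with $\mu\sim W_n(\sigma)$ so that, with probability at least $1-\alpha$,*
$$
\ell_1(\hat\mu,\mu)\le \frac{C}{\epsilon^3}\log^2\frac{2}{\alpha\epsilon}.
$$

The $\sqrt n$ lower bounds of [1, 2] concern approximating the input partition. Our target is the partition of a random subsample, whose own fluctuations supply almost all of the noise that privacy requires.

**Time complexity**: Both measurements perform WSS once, for which efficient circuits are known [25]. They then use an expected $\mathrm{poly}(N)$ classical arithmetic operations, independent of $d$.

**Pure vs approximate differential privacy**: Theorem 2 shows that allowing $\delta\le\alpha\epsilon$ does not improve Theorem 1.

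**Limitations**: The privacy analysis treats WSS as exact. Our absolute constants are large, and we do not claim that the exponent $3$ in Theorem 3 is optimal. Some restriction on the tasks is necessary. Identifying a computational basis state takes one copy without privacy, but $\Omega(\epsilon^{-1}\log d)$ copies under pure DP by the usual packing argument.

### 3.2 Spectral property estimation

**Corollary 1** (Appendix F).

*(a) If a spectral task can be solved from $n$ copies with success probability $p$, then it can be solved from the output of PrivSchur with success probability $p-\alpha$. The same output serves any number of tasks at no further privacy cost.*

*(b) Let $\gamma<1$, $\eta>0$ and*
$$
n\ge\Big(\frac{C}{\eta\,\epsilon^3}\log^2\frac2{\alpha\epsilon}\Big)^{1/(1-\gamma)}.
$$
*Under the coupling of Theorem 3, with probability at least $1-\alpha$, every estimator $\hat f$ that is $n^{\gamma-1}$-Lipschitz in $\ell_1$ satisfies $|\hat f(\hat\mu)-\hat f(\mu)|\le\eta$.*

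Part (a) places no condition on the loss, the answer space or the estimator. For example, at constant confidence, private spectrum estimation in any loss costs at most $O(1/\epsilon)$ times the non-private optimum, whether or not that optimum is known. Part (b) parallels Corollary 1 of [1], which needs $\gamma<1/2$ and has accuracy dependence $\eta^{-2/(1-2\gamma)}$, though with a better power of $\epsilon$ for small $\gamma$.

## 4 PrivSchur

Let $f^{\lambda/\mu}$ be the number of standard tableaux of skew shape $\lambda/\mu$, taken to be $0$ if $\mu\not\subseteq\lambda$. Put $f^\lambda=f^{\lambda/\varnothing}$ and $H_\lambda=|\lambda|!/f^\lambda$. The *content* of a cell $u=(r,c)$ is $\operatorname{ct}(u)=c-r$. We write $\nu\prec\mu$ if $\nu\subseteq\mu$ and $\mu/\nu$ has at most one cell in each column. Let $\lambda^{a,b}$ be $\lambda$ with its first $a$ rows and first $b$ columns removed. Finally, put $q_0=2^{-14}$.

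### 4.1 Approach

**An incorrect algorithm**: One could simply run WSS on a random subsample. On $|0\rangle^{\otimes N}$ this never produces a second row. If one register is changed to $|1\rangle$, it does so with probability $(n-1)/N$, which violates pure DP.

**A high-error algorithm**: One could pass the outcome of WSS to the mechanism of [1]. This is private by Lemma 1, but it can move order $\sqrt n$ cells.

We repair the first algorithm. We write subsampling as a Markov chain in which each cell of the input affects one step, and then privatize the steps separately.

**Thinning**: Discarding random registers acts on the outcome of WSS through the kernel
$$
D_n(\lambda,\mu)=f^\mu f^{\lambda/\mu}/f^\lambda,\qquad|\mu|=n
$$
(Lemma 2). This kernel deletes cells one at a time, moving from $\kappa$ to $\nu$ with probability $f^\nu/f^\kappa$. The *thinning* $K(\lambda,\cdot)$ at rate $q$ draws $n\sim\mathrm{Bin}(|\lambda|,q)$ and then applies $D_n$. It is the link studied by Borodin and Olshanski [21]. Unlike classical subsampling, it does not act on the rows independently.

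**Inserting a row**: For an integer $y\ge0$, and for $\nu\prec\mu$ with $\mu_1\le y$, define
$$
P_y(\nu,\mu)=q^{|\mu/\nu|}(1-q)^{y-|\mu/\nu|}\,\frac{H_\nu}{H_\mu}\prod_{u\in\mu/\nu}\big(y-\operatorname{ct}(u)\big).\tag{1}
$$
Set $P_y(\nu,\mu)=0$ otherwise. Using a formula of Okounkov and Olshanski [20], we show that $P_{\lambda_1}$ is a Markov kernel that turns a thinning of $\lambda^{1,0}$ into a thinning of $\lambda$. Transposing all diagrams gives the kernel for inserting a column.

Increasing $y$ by one multiplies (1) by at most $(y+1)/(y+1-\mu_1)$. A step is therefore already private when the thinned diagram is narrower than the inserted row by a constant factor. This parallels the classical fact that sampling protects large counts [18, 19].

**Rows vs columns**: A tall diagram can keep its full width after thinning, and it should then be built from columns. The mechanisms of [1, 2] also divide a partition into rows and columns, at a threshold near $\sqrt n$. We need a division adapted to the shape, and use an approximately smallest cover by rows and columns. We draw $(i,j)\in\mathbb Z_{\ge0}^2$ by the exponential mechanism [22]:
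$$
\Pr(i,j)\propto\exp\big(-\beta\,(i+j+|\lambda^{i,j}|)\big).\tag{2}
$$

Now walk from $(0,0)$ to $(i,j)$. At $(a,b)\ne(i,j)$:

- If $i-a\ge j-b$, remove the row $\{(a+1,c):c>b\}$ and move to $(a+1,b)$. This *line* has *length* $y=(\lambda_{a+1}-b)_+$, *rank* $k=i-a$ and *overhang* $w=(\lambda_{a+1}-j)_+$.
- Otherwise, remove the column $\{(r,b+1):r>a\}$ and move to $(a,b+1)$. Its length, rank and overhang are defined by transposition.

The lines are disjoint, and their positions depend only on $(i,j)$. There is at most one row and one column of each rank. What remains is the *core* $\lambda^{i,j}$. We will see that the cost of privatizing a line decays exponentially with its rank, so the total cost does not grow with $|\lambda|$.

### 4.2 Exact regime

For $z\ge1$ put $\Delta_z=P_z-(1-q)P_{z-1}$, which is non-negative by Lemma 4. We add to $P_y$ the mass needed to hide longer rows, and normalize:
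$$
Q_y(\nu,\mu)\propto P_y(\nu,\mu)+\sum_{z>y}12^{\,y-z}\,\Delta_z(\nu,\mu)\,\mathbf 1\{\mu_1>11z/12\}.\tag{3}
$$

> **Algorithm PrivThin.** Input: a partition $\lambda$ and a rate $q\le q_0$.
>
> 1. Draw $(i,j)$ from (2) with $\beta=\ln2$, and set $\nu=\varnothing$.
> 2. Go through the lines in the reverse of the order of removal. For a line of length $y$, replace $\nu$ by a draw from $Q_y(\nu,\cdot)$, transposed if the line is a column.
> 3. Output $\nu$.

The main step is the following statement about anonymized histograms.

**Theorem 4** (Appendices C and D). *Adding a cell to $\lambda$ changes each output probability of PrivThin by a factor of at most $48$. For every $\lambda$, the output is within total variation $Cq$ of $K(\lambda,\cdot)$.*

We reduce the privacy parameter to $\epsilon$ by amplification through subsampling [24].

> **Algorithm PrivSchur.** Parameters: $q=1/\lceil C_0/\alpha\rceil$ for a large constant $C_0$, and $m=4n/q$.
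>
> 1. Perform WSS on $m$ uniformly chosen registers, obtaining $\lambda$.
> 2. Run PrivThin$(\lambda,q)$ with fresh randomness until its output $\nu$ has $|\nu|\ge n$.
> 3. Output a draw from $D_n(\nu,\cdot)$.

### 4.3 Additive regime

Here $q=q_0$ stays fixed as $\epsilon$ decreases. We add noise directly to the part of $\lambda$ near the core. For lines of large rank we use a Lipschitz envelope, in the spirit of [23]:
$$
R_y(\nu,\mu)\propto\max_{z\ge0}\ e^{-\beta|z-y|}P_z(\nu,\mu).\tag{4}
$$

> **Algorithm PrivSchur-Additive.** Parameters: $\beta=\epsilon/6$, $\Lambda=\ln\frac2{\alpha\beta}$, $k_0=\lceil C_1\Lambda/\beta^2\rceil$, $T=\lceil C_1\Lambda/\beta\rceil$ and $B=8k_0T$, for a large constant $C_1$. If $n\le B$, output the one-row partition $(n)$. Otherwise:
>
> A1. Perform WSS on all registers, obtaining $\lambda$. Draw $(i,j)$ from (2). Put $\theta=\lambda^{(i-k_0)_+,(j-k_0)_+}$.
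>
> A2. Consider the $4k_0$ disjoint rays $\{(r,c):c\ge r\}$ and $\{(c,r):c>r\}$, for $1\le r\le2k_0$. If a ray contains $x$ cells of $\theta$, mark its first $(x+Z-T)_+$ cells. The integers $Z$ are independent, with $\Pr(Z=z)\propto e^{-\beta|z|}$. Let $\tilde\theta$ be the smallest Young diagram containing the marked cells.
>
> A3. Draw $\nu\sim K(\tilde\theta,\cdot)$. Insert the lines of rank greater than $k_0$ as in PrivThin, using $R_y$ in place of $Q_y$.
>
> A4. If $|\nu|\ge n$, output a draw from $D_n(\nu,\cdot)$. Otherwise output $(n)$.

---

# Appendix: Differentially private weak Schur sampling

## A Weak Schur sampling

For a set $S$ of registers, let $\Pi^S_\mu$ be the projector for outcome $\mu$ of WSS on $S$. We omit $S$ when it contains all registers. This projector is the image of a central idempotent in the group algebra of the permutations of $S$. We use two standard facts.

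**(F1)** If $S\subseteq S'$, then $\Pi^S_\mu$ and $\Pi^{S'}_\lambda$ commute. By the branching rule, $S_\mu$ occurs $f^{\lambda/\mu}$ times in the restriction of $S_\lambda$. Hence, for $\lambda$ with at most $d$ rows, the product of the projectors is non-zero exactly when $\mu\subseteq\lambda$.

**(F2)** An operator that commutes with all $U^{\otimes N}$ and all permutations is a linear combination of the $\Pi_\lambda$.

*Proof of Lemma 1.* Fix $A$ and write $M_\lambda=\Pr(M(\lambda)\in A)$. Two distinct partitions of $N$ are at distance $2$ exactly when they contain a common partition of $N-1$.

Suppose $M$ satisfies the stated inequality. Let $\sigma,\sigma'$ have the same marginal on a set $S$ of $N-1$ registers. By (F1),
$$
\sum_\lambda\operatorname{tr}(\sigma\Pi_\lambda)M_\lambda
\le\sum_\nu\operatorname{tr}(\sigma\Pi^S_\nu)\max_{\lambda\supset\nu}M_\lambda
\le e^\epsilon\sum_\nu\operatorname{tr}(\sigma'\Pi^S_\nu)\min_{\lambda\supset\nu}M_\lambda
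\le e^\epsilon\sum_\lambda\operatorname{tr}(\sigma'\Pi_\lambda)M_\lambda .
$$

Conversely, let $\lambda,\lambda'\supset\nu$ with $|\nu|=N-1$, and consider the states proportional to $\Pi^S_\nu\Pi_\lambda$ and $\Pi^S_\nu\Pi_{\lambda'}$. Their marginals on $S$ are supported in the range of $\Pi_\nu^S$ and are invariant under both group actions. By (F2), both marginals are the normalized projector. The states are therefore neighbors. WSS returns $\lambda$ and $\lambda'$ on them with certainty, so privacy gives $M_\lambda\le e^\epsilon M_{\lambda'}$.

Finally, precede any measurement by a uniform permutation and a Haar-random $U^{\otimes N}$. This preserves privacy, because each such operation maps neighbors to neighbors. It does not lower the worst-case success probability on a spectral task. By (F2), the resulting measurement is a post-processing of WSS. ∎

**Lemma 2.** *For every $\sigma$, $W_n(\sigma)=\sum_\lambda\operatorname{tr}(\sigma\Pi_\lambda)D_n(\lambda,\cdot)$.*

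*Proof.* The average of $\Pi^S_\mu$ over all $n$-sets $S$ comes from a central element of the group algebra. It acts on $S_\lambda$ as its normalized trace, which is $f^\mu f^{\lambda/\mu}/f^\lambda$ by (F1). ∎

**Lemma 3.** *Let $\tilde\lambda\subseteq\lambda$, $|\lambda/\tilde\lambda|\le B$ and $n\le|\tilde\lambda|$. Then $D_n(\lambda,\cdot)$ and $D_n(\tilde\lambda,\cdot)$ can be coupled at $\ell_1$ distance at most $2B$.*

*Proof.* Take $|\lambda|$ registers of dimension $|\lambda|$, a set $J$ of $|\tilde\lambda|$ of them, and the state proportional to $\Pi^J_{\tilde\lambda}\Pi_\lambda$. Order the registers uniformly at random. Let $S$ be the first $n$ registers and $\tilde S$ the first $n$ registers of $J$. By Lemma 2, WSS on $S$ and on $\tilde S$ has the two required laws.

The set $I=S\cap J$ is contained in both $S$ and $\tilde S$, and $|I|\ge n-B$. For each ordering, measuring $(I,S)$ jointly and measuring $(I,\tilde S)$ jointly give two laws with the same first marginal. Glue them along that marginal. By (F1), the two diagrams of size $n$ then share at least $n-B$ cells. ∎

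## B Properties of thinning

A *reverse tableau* of shape $\mu$ is a filling $t$ by positive integers that decreases weakly along rows and strictly down columns. The shifted Schur function is
$$
s^*_\mu(\lambda)=\sum_t\prod_{u\in\mu}\big(\lambda_{t(u)}-\operatorname{ct}(u)\big),\tag{5}
$$
where the sum is over reverse tableaux [20, Theorem 11.1]. It vanishes unless $\mu\subseteq\lambda$. When $\mu\subseteq\lambda$,
$$
f^{\lambda/\mu}/f^\lambda=s^*_\mu(\lambda)/(|\lambda|)_{|\mu|},\tag{6}
$$
where $(x)_r=x(x-1)\cdots(x-r+1)$ [20, Theorems 3.1 and 8.1]. Consequently
$$
K(\lambda,\mu)=q^{|\mu|}(1-q)^{|\lambda|-|\mu|}s^*_\mu(\lambda)/H_\mu .\tag{7}
$$

**Lemma 4.** *For $0<q<1$:*

*(a) $K(\lambda,\mu)=\sum_\nu K(\lambda^{1,0},\nu)P_{\lambda_1}(\nu,\mu)$.*

*(b) If $\nu_1\le y$, then $P_y(\nu,\cdot)$ is a probability distribution under which $|\mu/\nu|\sim\mathrm{Bin}(y,q)$.*

*(c) $P_{y+1}(\nu,\mu)\ge(1-q)P_y(\nu,\mu)$. If $\mu_1\le y$, then $P_{y+1}(\nu,\mu)\le\frac{y+1}{y+1-\mu_1}P_y(\nu,\mu)$.*

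*Proof.* (a) In a reverse tableau, the cells with entry $1$ form a strip $\mu/\nu$ with $\nu\prec\mu$. The other cells form an arbitrary reverse tableau of shape $\nu$ with entries at least $2$. So (5) gives
$$
s^*_\mu(\lambda)=\sum_{\nu\prec\mu}s^*_\nu(\lambda^{1,0})\prod_{u\in\mu/\nu}(\lambda_1-\operatorname{ct}(u)).
$$
Only $\nu\subseteq\lambda^{1,0}$ contribute, and these have $\nu_1\le\lambda_1$. If $\mu_1>\lambda_1$, the strip contains the cell $(1,\lambda_1+1)$ and the product vanishes. Substituting in (7) proves (a).

(b) Let $m(\nu)=\sum_\mu P_y(\nu,\mu)$. For any $\kappa$ with $\kappa_1\le y$, apply (a) to $\lambda=(y,\kappa_1,\kappa_2,\dots)$ and sum over $\mu$. This gives
$$
\sum_{\nu\subseteq\kappa}K(\kappa,\nu)\,(m(\nu)-1)=0 .
$$
Since $K(\kappa,\kappa)=q^{|\kappa|}>0$, induction on $|\kappa|$ gives $m(\kappa)=1$.

By (1), the event $|\mu/\nu|=a$ has probability $c_aq^a(1-q)^{y-a}$, where $c_a$ does not depend on $q$. These probabilities sum to one for every $q$. With $x=q/(1-q)$, this reads $\sum_ac_ax^a=(1+x)^y$, so $c_a=\binom ya$.

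(c) It suffices to consider $\nu\prec\mu$ with $\mu_1\le y$. Then
$$
\frac{P_{y+1}(\nu,\mu)}{P_y(\nu,\mu)}=(1-q)\prod_{u\in\mu/\nu}\Big(1+\frac1{y-\operatorname{ct}(u)}\Big).
$$
The cells of the strip lie in distinct columns $c\le\mu_1$, and a cell in column $c$ has content at most $c-1$. The product therefore lies between $1$ and $\prod_{c=1}^{\mu_1}\frac{y+2-c}{y+1-c}=\frac{y+1}{y+1-\mu_1}$. ∎

The kernel $K$ commutes with transposition, so Lemma 4 also holds for columns. Inserting a column adds at most one cell to each row.

**Lemma 5.** *Let $q\le q_0$, let $w\ge1$ be an integer, and suppose $\theta_1\le w$ and $|\theta|\le4w^2$. If $\kappa\sim K(\theta,\cdot)$, then $\Pr(\kappa_1>w/2)\le2^{-w}$.*

*Proof.* Put $r=\lceil w/2\rceil$. We may assume $|\theta|\ge r$. For a partition $x$, formula (5) reads
$$
s^*_{(r)}(x)=\sum_{t_1\ge\dots\ge t_r}\ \prod_{c=1}^r(x_{t_c}-c+1).
$$
In each term, the first factor is non-negative and successive factors drop by at most one. So each term is either zero or has only positive factors. The term $t_1=\dots=t_r=1$ shows that $s^*_{(r)}(\kappa)\ge r!$ when $\kappa_1\ge r$. Also,
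$$
s^*_{(r)}(\theta)\le\sum_{t_1\ge\dots\ge t_r}\prod_c\theta_{t_c}
\le(2w)^r\prod_t\Big(1-\frac{\theta_t}{2w}\Big)^{-1}
\le(2w)^r16^{w},
$$
using $(1-u)^{-1}\le4^u$ on $[0,1/2]$.

Since deletion is a Markov chain, $\mathbb E[D_r(\kappa,(r))\mid|\kappa|]=D_r(\theta,(r))$ whenever $|\kappa|\ge r$. Together with (6) and $\mathbb E(|\kappa|)_r=q^r(|\theta|)_r$, this gives $\mathbb E\,s^*_{(r)}(\kappa)=q^rs^*_{(r)}(\theta)$. By Markov's inequality, $r!\ge(r/e)^r$ and $w\le2r$,
$$
\Pr(\kappa_1\ge r)\le\frac{(2qw)^r16^w}{r!}\le(1024\,e\,q)^r\le4^{-r}\le2^{-w}.\qquad∎
$$

## C Privacy analysis

Adding a cell to $\lambda$ multiplies each weight in (2) by $1$ or $e^{-\beta}$. So it changes $\Pr(i,j)$ by a factor of at most $e^\beta$. For fixed $(i,j)$, it increases the length of at most one line, by one.

### C.1 PrivThin

Fix any $\nu$, and let $G_y(\mu)$ be the right side of (3). Its total mass is finite. The mass is also positive: use the term $P_y$ if $y\ge\nu_1$, and the term $z=\nu_1$ otherwise. We claim that
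$$
(1-q)G_y\le G_{y+1}\le12\,G_y .\tag{8}
$$
Put $E_z=\Delta_z\mathbf 1\{\mu_1>11z/12\}$ and $F=\sum_{z>y+1}12^{y+1-z}E_z$. Then
$$
G_y=P_y+(E_{y+1}+F)/12,\qquad G_{y+1}=(1-q)P_y+\Delta_{y+1}+F .
$$
The left inequality in (8) follows at once. So does the right one when $\mu_1>11(y+1)/12$, since then $E_{y+1}=\Delta_{y+1}$. Otherwise $\mu_1\le y$, and Lemma 4(c) gives $G_{y+1}=P_{y+1}+F\le12P_y+F$.

After normalization, $Q_y(\nu,\cdot)$ and $Q_{y+1}(\nu,\cdot)$ differ by a factor of at most $12/(1-q)\le24$. In the joint probability of $(i,j)$ and all intermediate diagrams, only $\Pr(i,j)$ and one transition can change. The overall factor is at most $2\cdot24=48$, which proves the privacy claim of Theorem 4.

### C.2 PrivSchur

Moving one cell changes the probabilities of PrivThin by a factor of at most $48^2$. Step 2 conditions on $|\nu|\ge n$, which raises this to at most $L=48^4$. By Lemma 1, the measurement applied to the $m$ chosen registers is $(\ln L)$-DP.

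Let $\sigma,\sigma'$ be neighbors at register $v$. Let $S$ be the chosen set and put $p=m/N$. Since $m=O(n/\alpha)$, a large enough $C$ in Theorem 1 ensures $p\le\epsilon/(2L)$. Fix an output event. Under $\sigma$, let $a$ be its probability given $v\notin S$, and $b$ its probability given $v\in S$. The value of $a$ is the same under $\sigma'$.

Given $S\ni v$, replace $v$ by a uniform register outside $S$. The result is a uniform $m$-set avoiding $v$, and the reduced states on the two sets are neighbors. Thus $b\le La$, and
$$
\Pr\nolimits_\sigma\le(1-p+pL)\,a\le(1+2pL)(1-p)\,a\le e^\epsilon\Pr\nolimits_{\sigma'} .
$$

### C.3 PrivSchur-Additive

Changing $y$ by one changes the right side of (4) by a factor of at most $e^\beta$. It therefore changes $R_y$ by a factor of at most $e^{2\beta}$.

The walk removes all lines of rank greater than $k_0$ first, and it is then at $((i-k_0)_+,(j-k_0)_+)$. So, given $(i,j)$, an added cell lies either on one of these lines or in $\theta$. In the second case it changes at most one ray count by one, which costs a factor $e^\beta$.

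Including the choice of $(i,j)$, adding a cell costs at most $e^{3\beta}$, and moving a cell costs at most $e^{6\beta}=e^\epsilon$. Lemma 1 completes the proof.

## D Utility analysis

### D.1 The cover

Let $s=|\lambda^{i,j}|$ be the size of the core.

**Lemma 6.** *Under (2):*

*(a) For $k\ge1$, the probability that there is a row of rank $k$ with overhang less than $k/2$ is at most $ke^{-\beta k/2}$. The same holds for columns.*

*(b) For $t\ge8$, $\Pr(s=t)\le4te^{-\beta t/2}$.*

*Proof.* (a) If the row of rank $k$ has overhang $w$, then $\lambda^{i-k,j+w}$ is empty. Hence $\Pr(i,j)\le e^{-\beta(k-w)}\Pr(i-k,j+w)$. For fixed $k$ and $w$ this translation is injective, so overhang $w$ has probability at most $e^{-\beta(k-w)}$. Sum over $0\le w<k/2$.

(b) Take a cell $(a+1,b+1)$ missing from the core, with $a+b$ minimal. The core then contains a staircase with $(a+b)(a+b+1)/2$ cells, so $a+b\le\sqrt{2t}\le t/2$. Since $\lambda^{i+a,j+b}$ is empty, $\Pr(i,j)\le e^{-\beta t/2}\Pr(i+a,j+b)$. There are at most $(\sqrt{2t}+1)^2\le4t$ choices of $(a,b)$, and each gives an injective translation. ∎

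Call a line of rank $k$ *good* if its overhang is at least $k/2$ and $s\le k$.

**Lemma 7.** *Let $q\le q_0$, and consider a good row of rank $k$ and length $y$ that is removed at $(a,b)$. Then $y\ge k/2$. For every $\tilde\lambda\subseteq\lambda$, a draw $\nu\sim K(\tilde\lambda^{a+1,b},\cdot)$ satisfies*
$$
\Pr(\nu_1>5y/6)\le2^{-k/2}.
$$
*The transposed statement holds for columns.*

*Proof.* Let $w\ge k/2$ be the overhang and put $l=j-b$. The rule of the walk gives $l\le k$, so $w\le y=l+w\le3w$.

The diagram $\tilde\lambda^{a+1,j}$ has width at most $w$ and size at most $(k-1)w+s\le4w^2$. By Lemma 4(a) for columns, we can generate $\nu$ by drawing $\kappa\sim K(\tilde\lambda^{a+1,j},\cdot)$ and inserting $l$ columns. Then $\nu_1\le l+\kappa_1$. By Lemma 5, except with probability $2^{-w}$ we have $\nu_1\le y-w/2\le5y/6$. ∎

We also use two elementary observations.

- Adding mass $\zeta$ to a probability distribution and normalizing moves it by at most $\zeta$ in TV.
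- The TV distance between two Markov chains is at most the distance between their initial laws plus the sum of the expected distances between their transitions. All these expectations may be taken under one of the two chains, as follows by coupling the chains until they first disagree.

### D.2 Exact regime

*Utility in Theorem 4.* Let $\nu_1\le y<z$. By Lemma 4(b), the measure $\Delta_z(\nu,\cdot)$ has mass $q$, and it gives the event $|\mu/\nu|>x$ the mass $q\Pr(1+\mathrm{Bin}(z-1,q)>x)$. The first fact shows that
$$
\mathrm{TV}\big(Q_y(\nu,\cdot),P_y(\nu,\cdot)\big)\le q .\tag{9}
$$
If $\nu_1\le5y/6$, then $\mu_1>11z/12$ forces $|\mu/\nu|>z/12$. This event has $\Delta_z$-mass at most $q\,2^{1-z/12}(1+q)^z\le q\,2^{1-z/24}$. Summing over $z>y$ in (3) gives
$$
\mathrm{TV}\big(Q_y(\nu,\cdot),P_y(\nu,\cdot)\big)\le q\,2^{-y/24}\qquad\text{if }\nu_1\le5y/6.\tag{10}
$$

Fix $(i,j)$. Consider the ideal chain that starts from $K(\lambda^{i,j},\cdot)$ and inserts every line with $P_y$. By Lemma 4(a), its law at $(a,b)$ is $K(\lambda^{a,b},\cdot)$. It therefore ends with law $K(\lambda,\cdot)$, and it has $\nu_1\le y$ before every row insertion.

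The ideal chain starts at $\varnothing$ except with probability $qs$. By (9), every line contributes at most $q$ to its distance from PrivThin. By (9), (10) and Lemma 7, a good line of rank $k$ contributes at most $q(2^{-k/2}+2^{-k/48})$. Averaging over $(i,j)$ and applying Lemma 6 with $\beta=\ln2$, the total distance is at most
$$
q\,\mathbb E s+2q\sum_{k\ge1}\Big(k2^{-k/2}+\Pr(s>k)+2^{-k/2}+2^{-k/48}\Big)\le Cq.\qquad∎
$$

*Utility in Theorem 1.* Choose $C_0$ so that $q\le q_0$ and the distance in Theorem 4 is at most $\alpha/4$. Under $K(\lambda,\cdot)$ the size is binomial with mean $4n$. By Chebyshev's inequality it is at least $n$ with probability at least $1/2$. Conditioning both laws on this event multiplies their distance by at most $4$.

The conditioned thinning followed by $D_n$ has law exactly $D_n(\lambda,\cdot)$. So for each $\lambda$, the output is within $\alpha$ of $D_n(\lambda,\cdot)$. By Lemma 2, the average of $D_n(\lambda,\cdot)$ over step 1 is $W_n(\sigma)$. ∎

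### D.3 Additive regime

**Lemma 8.** *If $q\le q_0$, $\beta\le1$, $y\ge1$ and $\nu_1\le5y/6$, then*
$$
\mathrm{TV}\big(R_y(\nu,\cdot),P_y(\nu,\cdot)\big)\le C\beta^{-1}e^{-c\beta^2y}.
$$

*Proof.* Let $A_z$ be the set of $\mu\succ\nu$ for which the maximum in (4) is attained at $z$. The mass added to $P_y$ is at most
$$
\sum_{z\ne y}e^{-\beta|z-y|}P_z(\nu,A_z).\tag{11}
$$
The terms with $|z-y|>y/100$ contribute $O(\beta^{-1}e^{-\beta y/100})$. Fix any other $z\ne y$. By Lemma 4(b),
$$
P_z(\nu,\{\mu_1>0.9y\})\le\Pr(\mathrm{Bin}(z,q)>y/15)\le e^{-cy}.
$$

Now let $\mu\in A_z$ with $\mu_1\le0.9y$. For $x\ge0.95y$, formula (1) gives
$$
\phi(x):=\ln P_x(\nu,\mu)=\text{const}+x\ln(1-q)+\sum_{u\in\mu/\nu}\ln(x-\operatorname{ct}(u)).
$$
As a function of real $x$ in this range, $|\phi''|\le0.9y/(0.05y)^2=360/y$.

Let $\xi$ be the sign of $z-y$. Maximality at $z$ gives $\phi(z)-\phi(z-\xi)\ge\beta$. Put $r=\lfloor\beta y/720\rfloor$. The next $r$ steps in direction $\xi$ stay above $0.95y$, and each increases $\phi$ by at least $\beta-360r/y\ge\beta/2$. Hence
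$$
P_z(\nu,\mu)\le e^{-\beta r/2}P_{z+\xi r}(\nu,\mu).
$$
Summing over these $\mu$ gives at most $e^{-\beta r/2}\le2e^{-\beta^2y/1440}$. Substituting both bounds in (11) proves the lemma. ∎

*Utility in Theorem 3.* We show that the distance is at most $2B=O(\epsilon^{-3}\log^2\frac{2}{\alpha\epsilon})$. This is automatic if $n\le B$, so assume $n>B$. Fix $\lambda$. For large $C_1$ and $C$, each of the following four steps fails with probability at most $\alpha/4$.

1. By Lemma 6, except with probability $\sum_{k>k_0}6ke^{-\beta k/2}$, we have $s\le k_0$ and every line of rank greater than $k_0$ is good. A diagonal cell $(r,r)$ of $\theta$ with $r>k_0$ belongs to the core. So $\theta$ has at most $2k_0$ diagonal cells, and the rays in A2 cover it.

2. Except with probability $8k_0e^{-\beta T}$, every noise value has $|Z|\le T$. Then $\tilde\theta\subseteq\theta$ and $|\theta/\tilde\theta|\le4k_0\cdot2T=B$. Replacing $\theta$ by $\tilde\theta$ inside $\lambda$ gives a Young diagram $\tilde\lambda\subseteq\lambda$. Its lines of rank greater than $k_0$ have the same lengths as those of $\lambda$.

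3. Condition on $(i,j)$ and the noise. With $P_y$ in place of $R_y$, step A3 would produce exactly $K(\tilde\lambda,\cdot)$. By Lemmas 7 and 8, the actual step can be coupled to agree with this one except with probability
$$
2\sum_{k>k_0}\big(2^{-k/2}+C\beta^{-1}e^{-c\beta^2k/2}\big)=O\big(\beta^{-3}e^{-c'\beta^2k_0}\big),
$$
where $c'>0$ is an absolute constant.

4. We have $|\tilde\lambda|\ge N-n\ge8n/q_0$. By a Chernoff bound, the thinning has at least $n$ cells except with probability $e^{-3n}\le e^{-3\Lambda}$.

Conditional on any size of at least $n$, a thinning of $\tilde\lambda$ followed by $D_n$ has law $D_n(\tilde\lambda,\cdot)$. Lemma 3 couples this with $D_n(\lambda,\cdot)$ at distance at most $2B$. Averaging over $\lambda$ and using Lemma 2 finishes the proof. ∎

### D.4 Time complexity

The kernels $D_n$ and $K$ are sampled one cell at a time, using the hook length formula.

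To sample $P_z(\nu,\cdot)$, let $h$ be one more than the number of rows of $\nu$, and put $x_r=\mu_r+h-r$. Then
$$
1/H_\mu=\det[x_r^{\,h-t}]_{r,t\le h}\Big/\prod_r x_r!\,.
$$
The support is the product of the intervals $\nu_r\le\mu_r\le\nu_{r-1}$, with $\nu_0=z$, and the remaining factors in (1) split over rows. By multilinearity, summing out any set of coordinates gives a single determinant. So the coordinates can be sampled in turn.

To sample $Q_y(\nu,\cdot)$, propose $z\ge\max(y,\nu_1)$ with probability proportional to $12^{-z}$, and draw $\mu\sim P_z(\nu,\cdot)$. Accept if $z=y$. Otherwise accept with probability $\mathbf 1\{\mu_1>11z/12\}\,\Delta_z/P_z$. The smallest $z$ is always accepted, so each trial succeeds with probability at least $11/12$.

To sample $R_y(\nu,\cdot)$, propose $z\ge\nu_1$ with probability proportional to $e^{-\beta|z-y|}$, and draw $\mu\sim P_z(\nu,\cdot)$. Accept if $z$ is the least maximizer in (4). The expression is log-concave in $z$, so it suffices to compare with $z\pm1$. Each trial succeeds with probability $\Omega(\beta)$.

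Finally, (2) has geometric weights outside the bounding box of $\lambda$, and $\Pr(i+j=t)\le(t+1)e^{-\beta(t-|\lambda|)}$. All other unbounded quantities have geometric tails, and $1/\beta\le n$ whenever step A1 is reached. Step 2 of PrivSchur takes at most four trials in expectation. The expected number of arithmetic operations is therefore polynomial in $N$.

## E Lower bound

We adapt the rare-symbol argument of [16]. Let $\rho_p=(1-p)|0\rangle\langle0|+p|1\rangle\langle1|$ with $p=20\alpha/n$, so that $np\le1/2$. Let $A$ be the set of partitions with at least two rows. Under $\mathrm{SW}_n(\rho_0)$, this set has probability $0$.

A basis state with exactly one register equal to $|1\rangle$ has squared projection $1/n$ on the symmetric subspace. Hence, under $\mathrm{SW}_n(\rho_p)$, the probability of $A$ is at least
$$
np(1-p)^{n-1}(1-1/n)\ge5\alpha .
$$
An accurate measurement therefore outputs an element of $A$ with probability at most $\alpha$ on $\rho_0^{\otimes N}$, and at least $4\alpha$ on $\rho_p^{\otimes N}$.

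Put $\delta'=\delta/(e^\epsilon-1)\le\alpha$. Privacy says that $\Pr(A)+\delta'$ grows by a factor of at most $e^\epsilon$ when one register changes. The state $\rho_p^{\otimes N}$ is a mixture of basis states with $X\sim\mathrm{Bin}(N,p)$ registers equal to $|1\rangle$. Thus
$$
4\alpha\le2\alpha\,\mathbb E e^{\epsilon X}\le2\alpha\,e^{2Np\epsilon}.
$$
It follows that $N\ge\ln2/(2p\epsilon)\ge n/(60\alpha\epsilon)$, which proves Theorem 2. ∎

## F Proof of Corollary 1

By the averaging argument in Appendix A, a non-private algorithm for a spectral task may be taken to be a post-processing of a draw from $\mathrm{SW}_n(\rho)$. Apply the same post-processing to the output of PrivSchur. By Theorem 1, the success probability drops by at most $\alpha$. Post-processing preserves privacy however many tasks are solved, which proves (a).

For (b), multiply the distance bound in Theorem 3 by $n^{\gamma-1}$. ∎
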